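\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Gint}{\mathcal{G}^{\tt int}}
\newcommand{\Gext}{\mathcal{G}^{\tt ext}}
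\newcommand{\Oint}{\Omega^{\tt int}}
\newcommand{\gmin}{g^{\min}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\veta}{\boldsymbol{\eta}}

\begin{document}
\title{Nonsmooth Derivative-free Constrained Optimization with a Penalty-Interior Point Method under an Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct search method LOG-DS of Brilli, Cust\'odio, Liuzzi, and Silva combines a logarithmic barrier with an exterior penalty. It is known to reach KKT points of continuously differentiable problems under the Mangasarian-Fromovitz constraint qualification. In this work, both hypotheses are relaxed. The objective, the inequalities, and the equalities are only locally Lipschitz, and the constraint qualification is replaced by an interior error bound. When the search step samples at the scale of the constraint violation, the multiplier estimates are proved to be bounded and the limit points to be KKT points for the limiting subdifferential. With a greedy choice of the search point, stationarity holds at every limit point of the entire sequence of iterates. An example shows that dense polling and exact local minimization of the merit function cannot replace this search. For smooth problems it is not needed, and the error bound suffices for the original algorithm. Finally, for smooth barrier constraints and at limits of feasible points that satisfy them strictly, the interior error bound is shown to be the weakest condition that keeps the multiplier estimates bounded.
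\end{abstract}

\section{Introduction}
This work concerns the problem
\begin{equation}
\begin{array}{l}
\min\ f(\vx)\\
\text{s.t.}\ \ g_\ell(\vx)\leq 0 \quad \ell=1,\dots,m,\\
\hspace{0.7cm} h_j(\vx) = 0 \quad j=1,\dots,p,\\
\hspace{0.7cm} \vx \in \X,
\end{array}
\label{P}\tag{P}
\end{equation}
where $\X=\{\vx\in\R^n\mid \va_i^\top\vx\le b_i,\ i=1,\dots,q\}$ and the functions $f$, $g_\ell$, $h_j$ are locally Lipschitz on an open set containing $\X$. Only their values are available. The feasible region is denoted by $\F$.

For smooth functions, general constraints have been handled in direct search by augmented Lagrangians~\cite{LT02}, by sequential penalties~\cite{LLS10}, and by a merit function that joins a logarithmic barrier to an exterior penalty~\cite{BLL}. Brilli, Cust\'odio, Liuzzi, and Silva~\cite{BCLS} built the algorithm LOG-DS on the last of these. Their main result~\cite[Theorem 3.5]{BCLS} assumes continuous differentiability and concerns the iterates at which the penalty-barrier parameter is reduced. A limit point of these iterates is a KKT point if it satisfies an extended Mangasarian-Fromovitz constraint qualification (MFCQ). The MFCQ is also used for the recent model-based method of~\cite{LMZ}.

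For Lipschitz functions, the usual target is Clarke stationarity under inequality constraints. It has been obtained with extreme and progressive barriers~\cite{AD06,AD09,ADS}, with a merit function and a restoration phase~\cite{GV14}, and with an exact penalty under a nonsmooth MFCQ~\cite{FLLR}. The work closest to the present one is that of Audet \emph{et al.}~\cite{PIP}, who carried the penalty-interior point strategy to the nonsmooth setting. They prove feasibility results for general constraints, but Clarke stationarity only for problems without equalities. Local optimality can be enforced by a covering step~\cite{ABB}, at the price of filling a fixed neighborhood of the limit point with trial points.

In derivative-based optimization, weaker constraint qualifications are available. Andreani, Haeser, Prado, and Secchin~\cite{AHPS} proved that the local error bound is the weakest one under which a safeguarded augmented Lagrangian method has bounded multipliers (see~\cite{KK} for a related result on composite problems). Their constraints have locally Lipschitz gradients and there is no barrier. The error bound is then equivalent to a Polyak-\L{}ojasiewicz inequality for the squared violation~\cite{AHPS}, so the violation can always be reduced by short steps. This is false for Lipschitz constraints: infeasible local minimizers of the penalty function may converge to a nonstationary point at which the error bound holds (Subsection~\ref{ex1}).

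\subsection{Our contribution}
An error bound guarantees a feasible point at a distance proportional to the violation. A direct search can sample at that distance, however small its step-size is. This observation leads to a search step for LOG-DS whose size may grow arbitrarily slowly, with no relation to the penalty-barrier parameter. Under an \emph{interior error bound} (Definition~\ref{def:ieb}), which is weaker than the MFCQ, the following is proved.
\begin{itemize}
\item For Lipschitz problems, equalities included, the limit points considered in~\cite{BCLS} are KKT points and the multiplier estimates are bounded (Theorem~\ref{thm:main}). Stationarity holds for the limiting subdifferential, which is stronger than Clarke stationarity. It also holds in a form that depends only on $f$ and the set $\F$.
\item With a greedy search, all limit points of the entire sequence are stationary (Theorem~\ref{thm:all}). The analyses in~\cite{PIP,BCLS} cover only a subsequence.
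\item For smooth problems, the interior error bound can replace the MFCQ with no requirement on the search step (Theorem~\ref{thm:smooth}). This contains~\cite[Theorem 3.5]{BCLS}.
\item For smooth barrier constraints, the condition is necessary for bounded multiplier estimates, in the sense of Theorem~\ref{thm:converse}.
\end{itemize}
The last two results are penalty-barrier counterparts of those in~\cite{AHPS}. To the best of our knowledge, the first is the only KKT result for a penalty or barrier direct search that allows Lipschitz equality constraints under an error bound.

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} contains the convergence analysis. The cost of the search is discussed in Section~\ref{sec:impl}, two examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. Two lemmas and the proof of necessity are deferred to the appendices.

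\subsection{Notation}
Points of $\R^n$ are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\Ball(\vx,r)$ is a closed ball. The projection onto $\X$ is $\Pi_\X$. The indicator $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. A vector $\vu$ is a regular subgradient of $\varphi$ at $\vx$ if $\varphi(\vx)$ is finite and $\varphi(\vy)\ge\varphi(\vx)+\vu^\top(\vy-\vx)+o(\|\vy-\vx\|)$. The limiting subdifferential $\partial\varphi(\vx)$ is the closed set formed by the limits of regular subgradients at points $\vx_k\to\vx$ with $\varphi(\vx_k)\to\varphi(\vx)$; see~\cite[Chapter 8]{RW}.

\section{A direct search algorithm for nonsmooth constrained optimization}\label{sec:alg}
This section recalls LOG-DS, introduces the search step, and isolates the property of the iterates on which the nonsmooth analysis rests.

\subsection{LOG-DS algorithm}
Let $\vx_0\in\X$. Split $\{1,\dots,m\}$ into sets $\Gint$ and $\Gext$, possibly empty, so that $g_\ell(\vx_0)<0$ for $\ell\in\Gint$. Define
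\[
\gmin(\vx)=\min_{\ell\in\Gint}\{-g_\ell(\vx)\},\qquad
v(\vx)=\Big(\sum_{\ell\in\Gext}\max\{g_\ell(\vx),0\}^\nu+\sum_{j=1}^p|h_j(\vx)|^\nu\Big)^{1/\nu},
\]
where $\nu\in(1,2]$ and $\min\emptyset=+\infty$, and let
\[
\Oint=\{\vx\in\X\mid\gmin(\vx)\ge0\},\qquad \Ss=\{\vx\in\X\mid\gmin(\vx)>0\}.
\]
Thus $\F=\{\vx\in\Oint\mid v(\vx)=0\}$. For $\rho>0$, the merit function of~\cite{BCLS} is $+\infty$ outside $\Ss$, and on $\Ss$ it is
\[
Z(\vx;\rho)=f(\vx)+\rho B(\vx)+\rho\Big(\frac{v(\vx)}{\rho}\Big)^{\nu},\qquad B(\vx)=-\sum_{\ell\in\Gint}\log(-g_\ell(\vx)).
\]
Fix a forcing function $\xi$, that is, a continuous nondecreasing function with $\xi(t)>0$ for $t>0$ and $\xi(t)=o(t)$ as $t\downarrow0$. A point $\vy\in\X$ is called \emph{acceptable} at iteration $k$ if $Z(\vy;\rho_k)\le Z(\vx_k;\rho_k)-\xi(\alpha_k)$.

\medskip
\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
{\bf Algorithm LOG-DS}~\cite{BCLS}.\smallskip

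{\bf Data.} $\vx_0\in\Ss$, $\alpha_0,\rho_0>0$, $\theta_\alpha,\theta_\rho\in(0,1)$, $\phi\ge1$, $\beta>1$.\smallskip

{\bf For} $k=0,1,2,\dots$ {\bf do}
\begin{itemize}
\item[] {\bf Step 1 (Search).} Try finitely many points of $\X$. If an acceptable $\vy$ is found, end the iteration as successful, with $(\vx_{k+1},\alpha_{k+1},\rho_{k+1})=(\vy,\phi\alpha_k,\rho_k)$.
\item[] {\bf Step 2 (Poll).} Choose a finite set $\Dd_k$ of unit vectors. If some $\vy=\vx_k+\alpha_k\vd$, $\vd\in\Dd_k$, is acceptable, end the iteration in the same way. Otherwise put $\vx_{k+1}=\vx_k$ and $\alpha_{k+1}=\theta_\alpha\alpha_k$.
\item[] {\bf Step 3 (Update).} Put $\rho_{k+1}=\theta_\rho\rho_k$ if $\alpha_{k+1}\le\min\{\rho_k^\beta,\gmin(\vx_k)^2\}$, and $\rho_{k+1}=\rho_k$ otherwise.
\end{itemize}
}}
\medskip

As in~\cite{BCLS}, let $\K_\rho=\{k\mid\rho_{k+1}<\rho_k\}$ and call $\{\vx_k\}_{k\in\K_\rho}$ the \emph{path-following} subsequence.

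\subsection{Search points, poll directions, and linear inequalities}
Given finite sets $\Uu_k\subset\R^n$, called \emph{patterns}, the proposed search points are
\begin{equation}\label{eq:search}
\Yy_k=\{\Pi_\X(\vx_k+\sigma_k\vu)\mid\vu\in\Uu_k\},\qquad \sigma_k=\max\{\rho_k,v(\vx_k)\}.
\end{equation}
They have to be tried before $\rho_k$ is reduced.

\begin{assumption}\label{ass:search}
For every $\vu\in\R^n$, $\dist(\vu,\Uu_k)\to0$. For every $k\in\K_\rho$, no point of $\Yy_k$ is acceptable.
\end{assumption}

This is a rule of the algorithm and can always be enforced (Section~\ref{sec:impl}). Distance functions are $1$-Lipschitz, so $\delta_k(R)=\max_{\|\vu\|\le R}\dist(\vu,\Uu_k)$ tends to zero for each $R$. Since $\Pi_\X$ is nonexpansive,
\begin{equation}\label{eq:cover}
\dist(\vw,\Yy_k)\le\delta_k(R)\,\sigma_k\quad\text{for all }\vw\in\X\cap\Ball(\vx_k,R\sigma_k).
\end{equation}

Under Assumption~\ref{ass:search} the poll directions are arbitrary. For smooth problems, the condition of~\cite[Assumption 1]{BCLS} can be used instead. For $\varepsilon\ge0$ let
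\[
\I_\X(\vx,\varepsilon)=\{i\mid\va_i^\top\vx\ge b_i-\varepsilon\},\qquad
\T_\X(\vx,\varepsilon)=\{\vd\mid\va_i^\top\vd\le0,\ i\in\I_\X(\vx,\varepsilon)\},
\]
so that $\T_\X(\vx)=\T_\X(\vx,0)$ is the tangent cone.

\begin{assumption}\label{ass:poll}
The set $\bigcup_k\Dd_k$ is finite, and there is $\bar\varepsilon>0$ such that $\cone(\Dd_k\cap\T_\X(\vx_k,\varepsilon))=\T_\X(\vx_k,\varepsilon)$ for all $k$ and all $\varepsilon\in(0,\bar\varepsilon]$.
\end{assumption}

\subsection{Preliminary results}
The compactness hypothesis of~\cite{BCLS} is in force throughout the paper.

\begin{assumption}\label{ass:compact}
The set $\Oint$ is compact.
\end{assumption}

It implies that $f$ and each term of $B$ are bounded below on $\Ss$, and that $Z(\cdot;\rho)$ has compact lower-level sets. The next lemma is essentially~\cite[Theorem 2.7]{BCLS}. Its proof is recalled to show that no derivatives are involved.

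\begin{lemma}\label{lem:rho}
The set $\K_\rho$ is infinite and $\rho_k\to0$. Along $\K_\rho$, $\alpha_k=o(\min\{\rho_k,\gmin(\vx_k)\})$ and $\xi(\alpha_k)=o(\rho_k)$.
\end{lemma}
\begin{proof}
Suppose that $\rho_k$ is eventually constant. The merit values are then eventually nonincreasing and bounded below, so $\xi(\alpha_k)$ is summable over the successful iterations. The step-size contracts at all other iterations. Hence $\alpha_k\to0$, and Step 3 is reached infinitely often. As the merit values are bounded above, $\gmin(\vx_k)$ is bounded away from zero. The test in Step 3 is therefore passed infinitely often, a contradiction. So $\K_\rho$ is infinite and $\rho_k\to0$. For $k\in\K_\rho$, the test gives $\alpha_k/\rho_k\le\rho_k^{\beta-1}/\theta_\alpha$ and $\alpha_k/\gmin(\vx_k)\le(\alpha_k/\theta_\alpha)^{1/2}$.
\end{proof}

\begin{definition}\label{def:stall}
Let $\vx\in\Ss$, $\rho>0$, and $\sigma=\max\{\rho,v(\vx)\}$. The pair $(\vx,\rho)$ is \emph{$(R,\delta)$-stalled} if for every $\vw\in\X\cap\Ball(\vx,R\sigma)$ there is $\vy\in\X$ with
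\[
\|\vy-\vw\|\le\delta\sigma\quad\text{and}\quad Z(\vy;\rho)\ge Z(\vx;\rho)-\delta\sigma .
\]
A sequence of pairs $(\vx_k,\rho_k)$ is \emph{stalled} if $\rho_k\to0$ and, for all $R,\delta>0$, all but finitely many of the pairs are $(R,\delta)$-stalled.
\end{definition}

\begin{lemma}\label{lem:stall}
Under Assumption~\ref{ass:search}, the sequence $\{(\vx_k,\rho_k)\}_{k\in\K_\rho}$ is stalled.
\end{lemma}
\begin{proof}
For large $k\in\K_\rho$, $\delta_k(R)\le\delta$ and, by Lemma~\ref{lem:rho}, $\xi(\alpha_k)\le\delta\sigma_k$. By~\eqref{eq:cover}, a point $\vy\in\Yy_k$ nearest to $\vw$ has the required properties.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
The main result of this section (Theorem~\ref{thm:main}) uses the following constraint qualification.

\begin{definition}\label{def:ieb}
A point $\vx^*\in\F$ satisfies the \emph{interior error bound} (IEB) if there are $\kappa\ge1$ and $r>0$ such that:
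\begin{itemize}
\item[\rm(a)] $\dist(\vx,\F)\le\kappa\,v(\vx)$ for all $\vx\in\Ss\cap\Ball(\vx^*,r)$;
\item[\rm(b)] for all $\vz\in\F\cap\Ball(\vx^*,r)$ and $t\in(0,r]$, some $\vw\in\X$ satisfies $\|\vw-\vz\|\le\kappa t$ and $\gmin(\vw)\ge t$.
\end{itemize}
\end{definition}

Condition (a) is the usual local error bound, restricted to the points that the algorithm can visit. Condition (b) is an analogue of the corkscrew condition of~\cite{JK}. The point $\vw$ need not satisfy the penalized constraints.

If no barrier constraint is active at $\vx^*$, then (b) holds with $\vw=\vz$. If in addition the penalized constraints are piecewise affine, as in $\min\{x_1,x_2\}=0$, then (a) holds as well, because piecewise affine systems admit local error bounds~\cite{Rob81}. The IEB also survives the repetition of an equality, which destroys the MFCQ. For smooth barrier constraints, (b) takes a familiar form.

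\begin{lemma}\label{lem:b}
Let $g_\ell$, $\ell\in\Gint$, be continuously differentiable, $\vx^*\in\F$, and $\Act=\{\ell\in\Gint\mid g_\ell(\vx^*)=0\}$. Consider the condition
\begin{equation}\label{eq:dir}
\exists\,\bar\vd\in\T_\X(\vx^*):\quad\nabla g_\ell(\vx^*)^\top\bar\vd<0\quad\text{for all }\ell\in\Act.
\end{equation}
If~\eqref{eq:dir} holds, then {\rm(b)} holds, even for all $\vz\in\Oint$ near $\vx^*$. If it fails, then $\gmin(\vx)=o(\|\vx-\vx^*\|)$ as $\vx\to\vx^*$ in $\Ss$, and {\rm(b)} fails.
\end{lemma}
\begin{proof}
Scale $\bar\vd$ so that the products in~\eqref{eq:dir} are at most $-2$. For $\vz\in\Oint$ near $\vx^*$ and small $t$, the point $\vw=\vz+t\bar\vd$ lies in $\X$. It satisfies $g_\ell(\vw)\le-t$, by the mean value theorem if $\ell\in\Act$ and by continuity if $\ell\in\Gint\setminus\Act$.

If~\eqref{eq:dir} fails, then $\Act\ne\emptyset$ and $\vx^*\notin\Ss$. Suppose that $\gmin(\vx_k)\ge c\|\vx_k-\vx^*\|$ for some $c>0$ and some $\vx_k\to\vx^*$ in $\Ss$. Any limit point of $(\vx_k-\vx^*)/\|\vx_k-\vx^*\|$ would then satisfy~\eqref{eq:dir}. This proves the estimate, which excludes (b) at $\vz=\vx^*$.
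\end{proof}

Let $\Ll(\vx,\lambda,\mu)=f(\vx)+\lambda^\top g(\vx)+\mu^\top h(\vx)$. Two notions of stationarity are considered.

\begin{definition}[Stationary points]
A point $\vx^*\in\F$ is \emph{geometrically stationary} if $0\in\partial(f+\iota_\F)(\vx^*)$. It is a \emph{KKT point}, with multipliers $(\lambda^*,\mu^*)$, if
\begin{equation}\label{eq:kkt}
0\in\partial\big(\Ll(\cdot,\lambda^*,\mu^*)+\iota_\X\big)(\vx^*),\qquad\lambda^*\ge0,\qquad(\lambda^*)^\top g(\vx^*)=0.
\end{equation}
\end{definition}

For smooth functions, \eqref{eq:kkt} is the stationarity of~\cite{BCLS}. For Lipschitz functions it implies the KKT conditions written with Clarke subgradients. It is strictly stronger, as $f(x)=-|x|$ at $x=0$ shows.

The multiplier estimates associated with a pair $(\vx_k,\rho_k)$ are
\[
(\lambda_k)_\ell=\begin{cases}\dfrac{\rho_k}{-g_\ell(\vx_k)},&\ell\in\Gint,\\[2ex]
\nu\Big(\dfrac{\max\{g_\ell(\vx_k),0\}}{\rho_k}\Big)^{\nu-1},&\ell\in\Gext,\end{cases}
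\qquad
(\mu_k)_j=\nu\sign(h_j(\vx_k))\Big|\frac{h_j(\vx_k)}{\rho_k}\Big|^{\nu-1}.
\]
They are those of~\cite{BCLS}, with the sign of $h_j$ included. Put $\Lambda_k=1+\|\lambda_k\|_1+\|\mu_k\|_1$. The estimates are bounded if and only if
\begin{equation}\label{eq:central}
v(\vx_k)=O(\rho_k)\quad\text{and}\quad\rho_k=O(\gmin(\vx_k)).
\end{equation}

The next two propositions concern arbitrary sequences of pairs. The first contains the main estimate. Over a distance $R\sigma$ the barrier term can be kept from increasing by more than a multiple of $\rho\log R$, while near a nonstationary point the objective decreases by a multiple of $R\sigma$.

\begin{proposition}\label{prop:key}
Let $\vx^*\in\F$ satisfy the IEB, and let $L\ge1$ be a Lipschitz constant of $f$, $v$, and all $g_\ell$ near $\vx^*$. Let $\delta=1/(16\kappa L^2)$ and $R\ge2\kappa+2$. If $\vx_k\to\vx^*$, $\rho_k\to0$, and the pairs $(\vx_k,\rho_k)$ are $(R,\delta)$-stalled, then~\eqref{eq:central} holds and
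\begin{equation}\label{eq:residual}
\dist\big(0,\partial(f+\iota_\F)(\vx^*)\big)\le\frac{4M}{R},\qquad M=L\kappa+3+m\log\Big(1+\frac R\delta\Big).
\end{equation}
\end{proposition}
\begin{proof}
Note that $\sigma_k=\max\{\rho_k,v(\vx_k)\}\to0$. Take $k$ so large that $\sigma_k\le r$ and $\Ball(\vx_k,R\sigma_k)$ lies in the neighborhoods where the IEB and the constant $L$ apply. Let $\vz_k$ be a point of $\F$ nearest to $\vx_k$. By (a), $\|\vz_k-\vx_k\|\le\kappa\sigma_k$.

Consider any $\vz\in\F\cap\Ball(\vz_k,R\sigma_k/2)$, so that $\|\vz-\vx_k\|\le(R-1)\sigma_k$. Condition (b) with $t=2L\delta\sigma_k$ gives $\vw\in\X$ with $\|\vw-\vz\|\le\sigma_k/(8L)$ and $\gmin(\vw)\ge2L\delta\sigma_k$. Let $\vy$ be the point assigned to $\vw$ by Definition~\ref{def:stall}. Then $\|\vy-\vz\|\le\sigma_k/(4L)$, and
\begin{equation}\label{eq:y}
\|\vy-\vx_k\|\le R\sigma_k,\quad\gmin(\vy)\ge L\delta\sigma_k,\quad v(\vy)\le\frac{\sigma_k}4,\quad f(\vy)\le f(\vz)+\frac{\sigma_k}4.
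\end{equation}
Define
\[
\tau_k=\frac{\sigma_k}{\rho_k}\ge1,\qquad\gamma_k=\log\max\Big\{1,\frac{L\delta\sigma_k}{\gmin(\vx_k)}\Big\}\ge0.
\]

By~\eqref{eq:y}, $g_\ell(\vx_k)/g_\ell(\vy)\le1+R/\delta$ for every $\ell\in\Gint$. If $\gamma_k>0$, the ratio is at most $e^{-\gamma_k}$ for an index attaining $\gmin(\vx_k)$. Hence
\[
B(\vy)-B(\vx_k)=\sum_{\ell\in\Gint}\log\frac{g_\ell(\vx_k)}{g_\ell(\vy)}\le m\log\Big(1+\frac R\delta\Big)-\gamma_k.
\]
For the penalty term, $(v(\vy)/\rho_k)^\nu\le\tau_k^\nu/4$ and $(v(\vx_k)/\rho_k)^\nu\ge\tau_k^\nu-1$. For the objective, $f(\vy)-f(\vx_k)\le f(\vz)-f(\vz_k)+(L\kappa+1/4)\sigma_k$. Insert these bounds in $Z(\vy;\rho_k)-Z(\vx_k;\rho_k)\ge-\sigma_k$ and use $\rho_k\le\sigma_k$. The result is
\begin{equation}\label{eq:master}
\rho_k\Big(\frac34\tau_k^\nu+\gamma_k\Big)\le f(\vz)-f(\vz_k)+M\sigma_k\qquad\text{for all }\vz\in\F\cap\Ball(\vz_k,R\sigma_k/2).
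\end{equation}

The choice $\vz=\vz_k$ gives $\frac34\tau_k^\nu+\gamma_k\le M\tau_k$. Since $\nu>1$, the sequence $\{\tau_k\}$ is bounded, and then so is $\{\gamma_k\}$. This proves~\eqref{eq:central}.

The left-hand side of~\eqref{eq:master} is nonnegative. Thus $f\ge f(\vz_k)-(2M/R)t_k$ on $\F\cap\Ball(\vz_k,t_k)$, where $t_k=R\sigma_k/2$. Lemma~\ref{lem:var} now gives~\eqref{eq:residual}.
\end{proof}

\begin{proposition}\label{prop:stalled}
Let $\{(\vx_k,\rho_k)\}$ be stalled, with $\vx_k\to\vx^*\in\F$, and let $\vx^*$ satisfy the IEB. Then~\eqref{eq:central} holds, $\vx^*$ is geometrically stationary, and every limit point of the bounded sequence $\{(\lambda_k,\mu_k)\}$ satisfies~\eqref{eq:kkt}.
\end{proposition}
\begin{proof}
For each $R\ge2\kappa+2$, Proposition~\ref{prop:key} applies to a tail of the sequence. The bound in~\eqref{eq:residual} tends to zero as $R\to\infty$, so the first two claims follow.

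Pass to a subsequence with $(\lambda_k,\mu_k)\to(\lambda^*,\mu^*)$. By the definition of $\lambda_k$, $\lambda^*\ge0$, and $\lambda_\ell^*=0$ whenever $g_\ell(\vx^*)<0$. An $(R,\delta)$-stalled pair remains so when $\delta$ is increased. Hence there are positive $\epsilon_k\to0$ such that $(\vx_k,\rho_k)$ is $(1,\epsilon_k)$-stalled for large $k$. Put $t_k=\sqrt{\epsilon_k}\,\sigma_k$. By~\eqref{eq:central}, $t_k=o(\min\{\rho_k,\gmin(\vx_k)\})$.

Let $\vw\in\X\cap\Ball(\vx_k,t_k)$ and let $\vy$ be the point assigned to it. Then $\|\vy-\vw\|\le\epsilon_k\sigma_k=o(t_k)$, so $\vy\in\Ball(\vx_k,2t_k)$ for large $k$. Near $\vx^*$, the function $\Ll^*=\Ll(\cdot,\lambda^*,\mu^*)$ is Lipschitz, and the Lipschitz constant of $\Ll(\cdot,\lambda_k,\mu_k)-\Ll^*$ tends to zero. By Lemma~\ref{lem:lin}, uniformly in $\vw$,
\[
\Ll^*(\vw)-\Ll^*(\vx_k)=Z(\vy;\rho_k)-Z(\vx_k;\rho_k)+o(t_k)\ge-\epsilon_k\sigma_k+o(t_k)=o(t_k).
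\]
Lemma~\ref{lem:var}, with $C=\X$ and $c=0$, gives $0\in\partial(\Ll^*+\iota_\X)(\vx^*)$.
\end{proof}

The main theorem can now be proved.

\begin{theorem}\label{thm:main}
Let $f$, $g$, $h$ be locally Lipschitz and let Assumptions~\ref{ass:search} and~\ref{ass:compact} hold. Let $\vx^*$ be the limit of a subsequence $\{\vx_k\}_{k\in\K}$, $\K\subseteq\K_\rho$, of the iterates of LOG-DS.
\begin{itemize}
\item[\rm(i)] If $\F$ meets the closure of $\Ss$, then $\vx^*\in\F$.
\item[\rm(ii)] If $\vx^*\in\F$ satisfies the IEB, then $\vx^*$ is geometrically stationary and is a KKT point. The sequence $\{(\lambda_k,\mu_k)\}_{k\in\K}$ is bounded, all its limit points satisfy~\eqref{eq:kkt}, and $\dist(\vx_k,\F)=O(\rho_k)$ along $\K$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stall}, the subsequence is stalled. Part (ii) follows from Proposition~\ref{prop:stalled} and condition (a).

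For (i), note that $\vx^*\in\Oint$, and suppose that $v^*=v(\vx^*)>0$. By hypothesis, some $\vw\in\Ss$ has $v(\vw)<v^*/2$. Choose $\epsilon>0$ so that the compact set $\X\cap\Ball(\vw,\epsilon)$ lies in $\Ss$ and $v\le v^*/2$ on it. Since $\sigma_k\to v^*$ along $\K$, there are $R,\delta>0$ with $\|\vw-\vx_k\|\le R\sigma_k$ and $\delta\sigma_k\le\epsilon$ for large $k\in\K$. Definition~\ref{def:stall} provides points $\vy_k\in\X\cap\Ball(\vw,\epsilon)$ such that
\[
-\epsilon\le Z(\vy_k;\rho_k)-Z(\vx_k;\rho_k)\le O(1)+\rho_k^{1-\nu}\big((v^*/2)^\nu-v(\vx_k)^\nu\big).
\]
The right-hand side tends to $-\infty$, a contradiction.
\end{proof}

The hypothesis of (i) is necessary for any method whose iterates stay in $\Ss$. To pass to the entire sequence, a relation between the two notions of stationarity is needed.

\begin{proposition}\label{prop:geo}
A geometrically stationary point $\vx^*$ that satisfies the IEB is a KKT point.
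\end{proposition}
\begin{proof}
There are $\vz_k\to\vx^*$ in $\F$ and regular subgradients $\vu_k\to0$ of $f+\iota_\F$ at $\vz_k$. Put $\epsilon_k=\|\vu_k\|+1/k$. For some $t_k\in(0,1/k]$, the point $\vz_k$ is the only minimizer of $f+\epsilon_k\|\cdot-\vz_k\|$ on $\F\cap\Ball(\vz_k,t_k)$.

Fix a large $k$, and let $\vx(\rho)$ minimize $Z(\cdot;\rho)+\epsilon_k\|\cdot-\vz_k\|$ on $\Ball(\vz_k,t_k)$. By (b) with $\vz=\vz_k$ and $t=\rho$, the minimum is at most $f(\vz_k)+O(\rho\log(1/\rho))$ as $\rho\downarrow0$. Since $f$ and $B$ are bounded below, $v(\vx(\rho))\to0$. For the same reason, every limit point $\vz$ of $\vx(\rho)$ satisfies $f(\vz)+\epsilon_k\|\vz-\vz_k\|\le f(\vz_k)$. Hence $\vx(\rho)\to\vz_k$.

Choose $\rho_k'\le1/k$ so small that $\vx_k'=\vx(\rho_k')$ and $\sigma_k'=\max\{\rho_k',v(\vx_k')\}$ satisfy $\Ball(\vx_k',k\sigma_k')\subseteq\Ball(\vz_k,t_k)$. Taking $\vy=\vw$ in Definition~\ref{def:stall} shows that $(\vx_k',\rho_k')$ is $(R,R\epsilon_k)$-stalled for all $R\le k$. These pairs form a stalled sequence with $\vx_k'\to\vx^*$, and Proposition~\ref{prop:stalled} applies.
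\end{proof}

The search is called \emph{greedy} if, whenever $\Yy_k$ contains acceptable points, $\vx_{k+1}$ is one that maximizes $(Z(\vx_k;\rho_k)-Z(\vy;\rho_k))/\|\vy-\vx_k\|$ among them. This rule plays the role that complete polling has in the smooth unconstrained theory~\cite{KLT}.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{ass:search} and~\ref{ass:compact} hold, with $\phi=1$ and a greedy search. Suppose that $\F$ meets the closure of $\Ss$ and that the IEB holds at every feasible limit point of $\{\vx_k\}$. Then every limit point of the entire sequence $\{\vx_k\}$ is feasible, geometrically stationary, and a KKT point.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and compactness, $v(\vx_k)=O(\rho_k)$ along all of $\K_\rho$. Define
\[
V_k=Z(\vx_k;\rho_k)-\rho_k\inf_\Ss B\ge\min_{\Oint}f,\qquad\Delta_k=Z(\vx_k;\rho_k)-Z(\vx_{k+1};\rho_k)\ge0.
\]
If $k\notin\K_\rho$, then $V_{k+1}=V_k-\Delta_k$. If $k\in\K_\rho$, then $\Delta_k=0$ and $V_{k+1}-V_k\le\rho_{k+1}^{1-\nu}v(\vx_k)^\nu=O(\rho_k)$. As $\sum_{k\in\K_\rho}\rho_k<\infty$, the sequence $\{V_k\}$ is bounded and $\sum_k\Delta_k<\infty$. In particular $v(\vx_k)^\nu=O(\rho_k^{\nu-1})$, so all limit points are feasible. Since $\phi=1$, after the first reduction of $\rho_k$ one has $\alpha_k\le(\rho_k/\theta_\rho)^\beta$. Thus $\xi(\alpha_k)=o(\rho_k)$ along the entire sequence.

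Suppose that a limit point $\vx^*$ is not geometrically stationary. Take $\delta$ as in Proposition~\ref{prop:key}, and $R\ge2\kappa+2$ so large that~\eqref{eq:residual} is false. By that proposition, there are $\epsilon>0$ and $\bar k$ such that $(\vx_k,\rho_k)$ is not $(R,\delta)$-stalled whenever $k\ge\bar k$ and $\vx_k\in\Ball(\vx^*,\epsilon)$. Increase $\bar k$ so that $\delta_k(R)\le\delta$ and $\xi(\alpha_k)\le\delta\rho_k$ for $k\ge\bar k$.

At each such iteration, \eqref{eq:cover} gives a point of $\Yy_k$ within $(R+\delta)\sigma_k\le2R\sigma_k$ of $\vx_k$ that lowers the merit value by more than $\delta\sigma_k$. This point is acceptable. So the iteration is successful and, by the greedy rule,
\[
\|\vx_{k+1}-\vx_k\|\le(2R/\delta)\Delta_k.
\]
Choose $k\ge\bar k$ with $\|\vx_k-\vx^*\|\le\epsilon/2$ and $(2R/\delta)\sum_{i\ge k}\Delta_i\le\epsilon/2$. By induction, all later iterates stay in $\Ball(\vx^*,\epsilon)$ and all later iterations are successful. This contradicts Lemma~\ref{lem:rho}. Proposition~\ref{prop:geo} completes the proof.
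\end{proof}

For smooth problems, the search~\eqref{eq:search} can be omitted. Recall that $\vx\in\X$ satisfies the extended MFCQ of~\cite[Definition 3.1]{BCLS} when two conditions hold. First, no $\mu\ne0$ satisfies $\sum_j\mu_j\nabla h_j(\vx)^\top\vd\ge0$ for all $\vd\in\T_\X(\vx)$. Second, some $\vd\in\T_\X(\vx)$ has $\nabla h_j(\vx)^\top\vd=0$ for all $j$, and $\nabla g_\ell(\vx)^\top\vd<0$ whenever $g_\ell(\vx)\ge0$.

\begin{theorem}\label{thm:smooth}
Let $f$, $g$, $h$ be continuously differentiable, let Assumptions~\ref{ass:poll} and~\ref{ass:compact} hold, and let the search step be arbitrary or absent. Let $\vx^*$ be the limit of $\{\vx_k\}_{k\in\K}$, $\K\subseteq\K_\rho$.
\begin{itemize}
\item[\rm(i)] If $\vx^*$ satisfies the extended MFCQ, then it is feasible and satisfies the IEB.
\item[\rm(ii)] If $\vx^*\in\F$ satisfies the IEB, then $\{(\lambda_k,\mu_k)\}_{k\in\K}$ is bounded and all its limit points satisfy~\eqref{eq:kkt}.
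\end{itemize}
\end{theorem}
\begin{proof}
Put $\varepsilon_k=\alpha_k(1+\sum_i\|\va_i\|)$. Any infinite subset of $\K$ contains a subsequence along which $\Dd_k=\Dd$ and $\I_\X(\vx_k,\varepsilon_k)=\I$ are constant and $(1,\lambda_k,\mu_k)/\Lambda_k$ converges to some $(\bar\lambda_0,\bar\lambda,\bar\mu)\ne0$. Here $\bar\lambda\ge0$, and $\bar\lambda_\ell=0$ if $g_\ell(\vx^*)<0$. The cone $\T=\T_\X(\vx_k,\varepsilon_k)$ is constant, and it contains $\T_\X(\vx^*)$ because $\varepsilon_k\to0$.

For $\vd\in\Dd\cap\T$, the point $\vx_k+\alpha_k\vd$ lies in $\X$ and is not acceptable. Apply Lemma~\ref{lem:lin} with $t_k=\alpha_k$, as Lemma~\ref{lem:rho} permits, divide by $\alpha_k\Lambda_k$, and take limits. Since $\Dd\cap\T$ generates $\T$,
\begin{equation}\label{eq:fj}
\veta^\top\vd\ge0\quad\forall\vd\in\T,\qquad\veta=\bar\lambda_0\nabla f(\vx^*)+\sum_\ell\bar\lambda_\ell\nabla g_\ell(\vx^*)+\sum_j\bar\mu_j\nabla h_j(\vx^*).
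\end{equation}

(i) Call $(\lambda,\mu)\ne0$ abnormal if $\lambda\ge0$, $\lambda_\ell=0$ whenever $g_\ell(\vx^*)<0$, and $\nabla(\lambda^\top g+\mu^\top h)(\vx^*)^\top\vd\ge0$ on $\T_\X(\vx^*)$. Under the extended MFCQ no such pair exists: its second condition forces $\lambda=0$, and its first then forces $\mu=0$. If $v(\vx^*)>0$, then $\Lambda_k\to\infty$, so $\bar\lambda_0=0$ and $(\bar\lambda,\bar\mu)$ is abnormal by~\eqref{eq:fj}. Hence $\vx^*\in\F$.

Robinson's theorem (\cite{Rob76}; see also~\cite[Example 9.44]{RW}) states that, near a feasible point without abnormal pairs, $\dist(\vx,\F)$ is at most a constant times $\|\max\{g(\vx),0\}\|+\|h(\vx)\|$ for $\vx\in\X$. This gives (a), and Lemma~\ref{lem:b} gives (b).

(ii) It suffices to show that $\{\Lambda_k\}_{k\in\K}$ is bounded, because dividing~\eqref{eq:fj} by $\bar\lambda_0>0$ then gives~\eqref{eq:kkt}. Suppose that the subsequence was chosen with $\Lambda_k\to\infty$, so that $\bar\lambda_0=0$.

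If $\bar\mu$ and all $\bar\lambda_\ell$, $\ell\in\Gext$, vanished, the direction $\bar\vd$ of Lemma~\ref{lem:b} would give $\veta^\top\bar\vd<0$, contrary to~\eqref{eq:fj}. So one of them is nonzero. With $v_k=v(\vx_k)$, it follows that $\nu(v_k/\rho_k)^{\nu-1}\ge c\Lambda_k$ for some $c>0$ and all large $k$. In particular, $\rho_k$ and $\varepsilon_k$ are $o(v_k)$.

By (a), there are $\vz_k\in\F$ with $\|\vz_k-\vx_k\|\le\kappa v_k$. Continuous differentiability and the feasibility of $\vz_k$ yield
\begin{align*}
\Lambda_k\big(\veta^\top(\vz_k-\vx_k)+o(v_k)\big)&=\lambda_k^\top(g(\vz_k)-g(\vx_k))+\mu_k^\top(h(\vz_k)-h(\vx_k))\\
&\le|\Gint|\rho_k-\nu\rho_k^{1-\nu}v_k^\nu\ \le\ m\rho_k-c\Lambda_kv_k.
\end{align*}
Thus $\veta^\top(\vz_k-\vx_k)\le-cv_k+o(v_k)$. On the other hand, \eqref{eq:fj} and Farkas' lemma give $\veta=-\sum_{i\in\I}\pi_i\va_i$ with $\pi_i\ge0$. Since $\va_i^\top(\vz_k-\vx_k)\le\varepsilon_k$ for $i\in\I$, one has $\veta^\top(\vz_k-\vx_k)\ge-\varepsilon_k\sum_i\pi_i=o(v_k)$, a contradiction.
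\end{proof}

The last result of this section, proved in Appendix~\ref{app:b}, is a converse. Without the IEB, even exact solution of the subproblems does not keep the multiplier estimates bounded.

\begin{theorem}\label{thm:converse}
Fix the constraints and the parameters of LOG-DS. Let Assumption~\ref{ass:compact} hold and let $g_\ell$, $\ell\in\Gint$, be continuously differentiable. Let $\vx^*$ belong to the closure of $\F\cap\Ss$ and fail the IEB. Then there is a continuously differentiable $f$, whose only minimizer on $\F$ is $\vx^*$, with the following property. In every run whose search step always tries a global minimizer of $Z(\cdot;\rho_k)$, the path-following subsequence converges to $\vx^*$ and $\{(\lambda_k,\mu_k)\}_{k\in\K_\rho}$ is unbounded.
\end{theorem}

In these runs no point at all is acceptable when $k\in\K_\rho$, so they are compatible with both Assumptions~\ref{ass:search} and~\ref{ass:poll}. At such points $\vx^*$, therefore, no weaker condition on the constraints can replace the IEB in Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:smooth}(ii). This refers to the full conclusions. The KKT property alone can hold with unbounded estimates.

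\section{Implementation details of the search step}\label{sec:impl}
To satisfy Assumption~\ref{ass:search}, fix a sequence that is dense in $\R^n$, and let $\Uu_k$ consist of its first $N_k$ terms, where $N_k\to\infty$ as slowly as desired. Independent standard Gaussian vectors form such a sequence almost surely. Neither $\kappa$ nor $L$ has to be known. For Theorem~\ref{thm:main}, the set $\Yy_k$ needs to be tried only when $\theta_\alpha\alpha_k\le\min\{\rho_k^\beta,\gmin(\vx_k)^2\}$, which can be checked at the start of the iteration.

The search does not have to become finer as $\rho_k$ decreases. Even one fixed pattern gives bounded multipliers and approximate stationarity.

\begin{corollary}
Let $\vx^*\in\F$ be the limit of $\{\vx_k\}_{k\in\K}$, $\K\subseteq\K_\rho$, and satisfy the IEB. Let $\delta$ and $R$ be as in Proposition~\ref{prop:key}. Suppose that $\Uu_k=\Uu$ for all $k$, that $\dist(\vu,\Uu)\le\delta$ for $\|\vu\|\le R$, and that no point of $\Yy_k$ is acceptable for $k\in\K_\rho$. Then~\eqref{eq:central} holds along $\K$, and~\eqref{eq:residual} holds.
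\end{corollary}
\begin{proof}
As in Lemma~\ref{lem:stall}, the pairs are eventually $(R,\delta)$-stalled. Apply Proposition~\ref{prop:key}.
\end{proof}

A maximal $\delta$-separated subset of $\Ball(0,R)$ is such a pattern, and it has at most $(1+2R/\delta)^n$ points.

An exponential dependence on $n$ cannot be avoided when the violation must be reduced using only an error bound. By a volume comparison, the unit ball contains $2^n$ points $\ve$ at mutual distances at least $1/2$. Each function $v_\ve(\vx)=\min\{1,4\|\vx-\ve\|\}$ is $4$-Lipschitz and satisfies the error bound $\|\vx-\ve\|\le2v_\ve(\vx)$ on that ball. The sets $\{v_\ve<1\}$ are disjoint. So a deterministic method needs at least $2^n-1$ evaluations, in the worst case, to bring the violation below $1$.

\section{Examples}\label{sec:ex}
In both examples $\X=[-1,1]^2$.

\subsection{Local minimization cannot replace the search}\label{ex1}
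Let $m=0$, $p=1$, and
\[
f(\vx)=-x_1,\qquad h(\vx)=\min\{|x_2|,\ x_1^2+|x_2-3x_1^2|\}.
\]
Since $|x_2|/3\le h(\vx)\le|x_2|$, the feasible region is $[-1,1]\times\{0\}$ and the IEB holds at all its points. Under Assumption~\ref{ass:search}, the path-following subsequence converges to the solution $(1,0)$, which is the only geometrically stationary point. The origin is not a KKT point, even in Clarke's sense, because $|\partial h/\partial x_1|\le8|x_1|$ wherever $h$ is differentiable.

Take $\nu=\beta=2$, $\phi=1$, $\theta_\rho=1/8$, $\xi(t)=t^2$, and $\alpha_0=\rho_0=0.004$. Then $\alpha_k\le\rho_k$ for all $k$. For $\rho\le\rho_0$, put $t=(\rho/4)^{1/3}\le1/10$ and $\vc(\rho)=(t,3t^2)$. The ball $\Ball(\vc(\rho),\rho)$ has radius at most $t^2/2$. On it, the second entry of the minimum is $2$-Lipschitz, and hence at most $2t^2<|x_2|$. Consequently, on that ball,
\[
Z(\vx;\rho)\ge-x_1+x_1^4/\rho\ge-3t/4=Z(\vc(\rho);\rho).
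\]
So $\vc(\rho_k)$ is a local minimizer of the merit function, and a poll around it fails in every direction.

Start at $\vc(\rho_0)$ and let the search step propose only $\vc(\rho_k)$. This point is accepted after each reduction of $\rho_k$, because $Z(\vc(8\rho);\rho)-Z(\vc(\rho);\rho)=11t/4>\rho^2$. The iterates converge to the origin for any choice of poll directions. Thus Theorem~\ref{thm:main} is false without Assumption~\ref{ass:search}, and Theorem~\ref{thm:smooth}(ii) does not extend to Lipschitz constraints.

\subsection{The usual error bound is not enough for a barrier}
Let $f(\vx)=x_1$, $g_1(\vx)=-x_2$, $g_2(\vx)=x_2-\max\{x_1,0\}^2$, $\Gint=\{1,2\}$, and $p=0$. Changing $x_2$ alone shows that $\dist(\vx,\F)\le\max\{g_1(\vx),g_2(\vx),0\}$ on $\X$. Condition (b), however, fails at the origin.

The closure of $\Ss$ is $\{0\le x_1\le1,\ 0\le x_2\le x_1^2\}$. At a point of this set, take $\vd=(-1,-2x_1)$ if $g_2$ is active and $\vd=(-1,0)$ otherwise. Then $\vd\in\T_\X(\vx)$, $\nabla g_\ell(\vx)^\top\vd\le0$ for the active indices, and $\nabla f(\vx)^\top\vd=-1$. Hence no method with iterates in $\Ss$ can accumulate at a KKT point.

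\section{Conclusions}\label{sec:concl}
The convergence theorem for LOG-DS has been extended from smooth to Lipschitz problems with equality and inequality constraints, and from the MFCQ to an interior error bound. In the nonsmooth case, the only requirement on the algorithm is a search at the scale $\max\{\rho_k,v(\vx_k)\}$, and a greedy version of it makes all limit points stationary. In the smooth case, the algorithm is unchanged.

The analysis is asymptotic and gives no bound on the total number of iterations. The practical effect of the search step has not been tested.

\appendix
\section{Two technical results}
The first lemma compares increments of the merit function and of the Lagrangian. It adapts the estimates on multiplier differences in~\cite[Appendix B]{BCLS} to Lipschitz functions.

\begin{lemma}\label{lem:lin}
Let $\vx_k\in\Ss$, $\vx_k\to\vx^*$, $\rho_k\to0$, and $0<t_k=o(\min\{\rho_k,\gmin(\vx_k)\})$. For large $k$, the set $\X\cap\Ball(\vx_k,t_k)$ lies in $\Ss$. Uniformly for $\vy$ in this set,
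\[
Z(\vy;\rho_k)-Z(\vx_k;\rho_k)=\Ll(\vy,\lambda_k,\mu_k)-\Ll(\vx_k,\lambda_k,\mu_k)+o(\Lambda_kt_k).
\]
\end{lemma}
\begin{proof}
Every constraint function $c$ satisfies $c(\vy)-c(\vx_k)=O(t_k)$, which gives the inclusion. It contributes a term $\psi(c(\cdot))$ to $Z(\cdot;\rho_k)$, where $\psi$ is a continuously differentiable function of one variable. Its multiplier estimate is $\psi'(s)$, with $s=c(\vx_k)$. By the mean value theorem, the increment of this term is $\psi'(s')(c(\vy)-c(\vx_k))$, with $s'-s=O(t_k)$.

For a barrier term, $|\psi'(s')-\psi'(s)|=\psi'(s)|s'-s|/|s'|=o(\Lambda_k)$. For a penalty term, $\psi'(s)$ is $\nu\sign(s)|s/\rho_k|^{\nu-1}$ or its positive part. Then $|\psi'(s')-\psi'(s)|\le2\nu(|s'-s|/\rho_k)^{\nu-1}=o(1)$. Summing over the constraints proves the claim.
\end{proof}

The second lemma is a standard perturbation argument of variational analysis.

\begin{lemma}\label{lem:var}
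Let $\varphi$ be continuous on a closed set $C$. Let $\vz_k\to\vx^*$ in $C$, $0<t_k\to0$, and $0\le c_k\to c$. If $\varphi\ge\varphi(\vz_k)-c_kt_k$ on $C\cap\Ball(\vz_k,t_k)$, then $\partial(\varphi+\iota_C)(\vx^*)$ contains a vector of norm at most $2c$.
\end{lemma}
\begin{proof}
Put $c_k'=c_k+1/k$, and let $\vw_k$ minimize $\varphi+c_k'\|\cdot-\vz_k\|^2/t_k$ on $C\cap\Ball(\vz_k,t_k)$. Comparison with $\vz_k$ gives $c_k'\|\vw_k-\vz_k\|^2\le c_kt_k^2$, so $\vw_k$ is interior to the ball. Therefore $-2c_k'(\vw_k-\vz_k)/t_k$ is a regular subgradient of $\varphi+\iota_C$ at $\vw_k$, of norm at most $2c_k'$. Any limit point of these vectors has the required properties.
\end{proof}

\section{Unboundedness of sequences of Lagrange multipliers}\label{app:b}
This appendix proves Theorem~\ref{thm:converse}. For a run of the kind considered there, let $\vx^j$ be the path-following iterate with parameter $\varrho_j=\theta_\rho^j\rho_0$. By Lemma~\ref{lem:rho}, for large $j$,
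\begin{equation}\label{eq:near}
Z(\vx^j;\varrho_j)\le\min Z(\cdot;\varrho_j)+\varrho_j.
\end{equation}
Below, $C$ denotes positive constants that do not depend on the indices.

\begin{lemma}\label{lem:rate}
Let $\vx^*$ lie in the closure of $\F\cap\Ss$ and be the only minimizer of $f$ on $\F$, with $f(\vx^*)=0$. If~\eqref{eq:near} holds, then $\vx^j\to\vx^*$. If the multiplier estimates are also bounded, then $\liminf_jf(\vx^j)/\varrho_j$ is finite.
\end{lemma}
\begin{proof}
Convergence follows by the classical argument~\cite{FM}. Comparing $\vx^j$ in~\eqref{eq:near} with a fixed $\vz\in\F\cap\Ss$ gives $v(\vx^j)\to0$ and $\limsup_j f(\vx^j)\le f(\vz)$. Letting $\vz\to\vx^*$ shows that every limit point minimizes $f$ on $\F$.

Now assume~\eqref{eq:central}, and write $f_j=f(\vx^j)$ and $B_j=B(\vx^j)$. Comparing consecutive iterates in~\eqref{eq:near} gives
\begin{equation}\label{eq:two}
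f_j-f_{j+1}\le\varrho_j(B_{j+1}-B_j+C),\qquad f_{j+1}-f_j\le\varrho_{j+1}(B_j-B_{j+1}+C).
\end{equation}
Adding these inequalities shows that $B_j-B_{j+1}$ is bounded above. The second then gives $f_{j+1}-f_j\le C\varrho_j$. Since $f_j\to0$, summation yields $f_j\ge-C\varrho_j$.

By~\eqref{eq:central}, $|B_j|\le C_0j$ for some $C_0>0$ and all $j\ge1$. Hence $B_j-2C_0j\to-\infty$, and there are infinitely many $j$ such that $B_l-B_j\le2C_0(l-j)$ for all $l\ge j$. For these $j$, summation by parts gives
\[
\sum_{l\ge j}\varrho_l(B_{l+1}-B_l)=\sum_{l\ge j}(\varrho_l-\varrho_{l+1})(B_{l+1}-B_j)\le2C_0\sum_{l\ge j}\varrho_l.
\]
Summing the first inequality in~\eqref{eq:two} therefore gives $f_j\le C\varrho_j$ infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
In each of two cases an objective is constructed as in Lemma~\ref{lem:rate}, for which bounded estimates would make $\liminf_jf(\vx^j)/\varrho_j$ infinite. Let $\Act$ be as in Lemma~\ref{lem:b}.

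\medskip\noindent\emph{Case 1: \eqref{eq:dir} fails.} By Lemma~\ref{lem:b}, the positive, bounded, nondecreasing function
\[
e(t)=\sup\{\gmin(\vx)/\|\vx-\vx^*\|\mid\vx\in\Ss\cap\Ball(\vx^*,t)\}
\]
tends to zero as $t\downarrow0$. Choose a continuous nondecreasing $\omega\ge\sqrt e$ with $\omega(0)=0$, and put
\[
f(\vx)=\int_0^{2\|\vx-\vx^*\|}\omega(s)\,ds.
\]
This function is continuously differentiable and vanishes only at $\vx^*$. For $\vx\in\Ss$ and $t=\|\vx-\vx^*\|$, it satisfies $f(\vx)\ge t\sqrt{e(t)}\ge\gmin(\vx)/\sqrt{e(t)}$. Under~\eqref{eq:central} this forces $f(\vx^j)/\varrho_j\to+\infty$.

\medskip\noindent\emph{Case 2: \eqref{eq:dir} holds.} Then (a) fails, so there are infeasible $\vz_i\in\Ss$ with $\vz_i\to\vx^*$ and $v(\vz_i)/\dist(\vz_i,\F)\to0$. Let $r_i$ be the element of $\{\varrho_j\}$ with $\theta_\rho r_i<v(\vz_i)\le r_i$. Lemma~\ref{lem:b}, applied at $\vz_i$ with $t=r_i$, gives points $\ve_i\to\vx^*$ in $\Ss$ such that
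\[
\gmin(\ve_i)\ge r_i,\qquad v(\ve_i)\le Cr_i,\qquad d_i/r_i\to\infty,\quad\text{where }d_i=\dist(\ve_i,\F).
\]
Let $\zeta(u)=0$ for $u\le1$ and $\zeta(u)=\log u-1+1/u$ for $u\ge1$. This function is continuously differentiable, with $0\le\zeta'\le1$, and $\log u-1\le\zeta(u)\le\max\{\log u,0\}$ for $u>0$. Define the nonnegative functions
\begin{align*}
W_i(\vx)&=2^ir_i\max\{1-4\|\vx-\ve_i\|^2/d_i^2,\,0\}^2,\\
\Phi_i(\vx)&=2r_i\sum_{\ell\in\Act}\zeta\Big(\frac{g_\ell(\vx)}{2^ig_\ell(\ve_i)}\Big)+r_i\,\zeta\Big(\frac{\|\vx-\vx^*\|}{\|\ve_i-\vx^*\|}\Big).
\end{align*}
The term $W_i$ creates a well around $\ve_i$, and $\Phi_i$ prevents the barrier from pushing the iterates away from it.

On $\Oint$ one has $\Phi_i+W_i\le Cr_i(2^i+|\log r_i|)$. Selecting the points one at a time, and renumbering them $i=1,2,\dots$, it can thus be arranged that:
\begin{itemize}
\item[(1)] $d_i\ge4^ir_i$, and the numbers $r_i$, $\|\ve_i-\vx^*\|$, and $-g_\ell(\ve_i)$, $\ell\in\Act$, decrease with $i$;
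\item[(2)] $\Phi_i+W_i\le2^{-i}r_{i-1}$ on $\Oint$ for $i\ge2$, whence $\sum_{l>i}(\Phi_l+W_l)\le r_i$ there;
\item[(3)] $v>ir_i$ on $\Oint\cap\Ball(\ve_l,d_l/2)$ for all $l<i$.
\end{itemize}
Property (3) is attainable because those sets are compact and disjoint from $\F$.

Put $f=\sum_i(\Phi_i-W_i)$. By (1), $\gmin(\ve_i)\ge r_i$, and $\|\ve_i-\vx^*\|\ge d_i$, the $i$th term and its gradient are $O(2^{-i})$, locally uniformly. So $f$ is continuously differentiable. All $W_i$ vanish on $\F$, while $\sum_i\Phi_i$ vanishes exactly at $\vx^*$. Hence $\vx^*$ is the only minimizer of $f$ on $\F$, and $f(\vx^*)=0$. By (1), $\Phi_l(\ve_i)=0$ for $l\le i$. Together with (2), this gives $f(\ve_i)\le(1-2^i)r_i$.

Assume~\eqref{eq:central}. For large $i$, let $\vy_i$ be the path-following iterate with parameter $r_i$, and put
\[
\Gamma_i=B(\ve_i)-B(\vy_i)=\sum_{\ell\in\Gint}\log\frac{g_\ell(\vy_i)}{g_\ell(\ve_i)}.
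\]
Comparing $\vy_i$ with $\ve_i$ in~\eqref{eq:near} gives
\begin{equation}\label{eq:up}
f(\vy_i)\le r_i(\Gamma_i-2^i+C).
\end{equation}
Since $v(\vy_i)\le Cr_i$, property (3) shows that $W_l(\vy_i)=0$ for all $l<i$, once $i$ is large. The terms of $\Gamma_i$ with $\ell\notin\Act$ tend to zero, because $\vy_i$ and $\ve_i$ both converge to $\vx^*$. Therefore, by (2) and the lower bound on $\zeta$,
\[
f(\vy_i)\ge\Phi_i(\vy_i)-(2^i+1)r_i\ge r_i(2\Gamma_i-Ci-2^i).
\]
Combined with~\eqref{eq:up}, this gives $\Gamma_i\le Ci$. Then~\eqref{eq:up} yields $f(\vy_i)/r_i\le Ci-2^i\to-\infty$.

\medskip
In both cases Lemma~\ref{lem:rate} is contradicted, so the multiplier estimates are unbounded.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AHPS} R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.
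\bibitem{ABB} C. Audet, P.-Y. Bouchet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.
\bibitem{PIP} C. Audet, A. Brilli, Y. Diouane, S. Le Digabel, E. J. Silva, and C. Tribes. A penalty-interior point method combined with MADS for equality and inequality constrained optimization. arXiv:2601.20811, 2026.
\bibitem{ADS} C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search algorithms with relaxable and quantifiable constraints. arXiv:2607.05183, 2026.
\bibitem{AD06} C. Audet and J. E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. \emph{SIAM J. Optim.} 17 (2006), 188--217.
\bibitem{AD09} C. Audet and J. E. Dennis Jr. A progressive barrier for derivative-free nonlinear programming. \emph{SIAM J. Optim.} 20 (2009), 445--472.
\bibitem{BCLS} A. Brilli, A. L. Cust\'odio, G. Liuzzi, and E. J. Silva. Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search. arXiv:2407.21634, 2024.
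\bibitem{BLL} A. Brilli, G. Liuzzi, and S. Lucidi. An interior point method for nonlinear constrained derivative-free optimization. \emph{Optim. Methods Softw.} (2025). arXiv:2108.05157.
\bibitem{FLLR} G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth constrained optimization. \emph{SIAM J. Optim.} 24 (2014), 959--992.
\bibitem{FM} A. V. Fiacco and G. P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.
\bibitem{GV14} S. Gratton and L. N. Vicente. A merit function approach for direct search. \emph{SIAM J. Optim.} 24 (2014), 1980--1998.
\bibitem{JK} D. S. Jerison and C. E. Kenig. Boundary behavior of harmonic functions in non-tangentially accessible domains. \emph{Adv. Math.} 46 (1982), 80--147.
\bibitem{KK} C. Kanzow and J. Kr\"uger. Convergence of the safeguarded augmented Lagrangian method under the Polyak-\L{}ojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.
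\bibitem{KLT} T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. \emph{SIAM Rev.} 45 (2003), 385--482.
\bibitem{LMZ} J. Larson, M. Menickelly, and L. Zebiane. A feasible direction method with active-set identification for derivative-free optimization. arXiv:2610.17101, 2026.
\bibitem{LT02} R. M. Lewis and V. Torczon. A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds. \emph{SIAM J. Optim.} 12 (2002), 1075--1089.
\bibitem{LLS10} G. Liuzzi, S. Lucidi, and M. Sciandrone. Sequential penalty derivative-free methods for nonlinear constrained optimization. \emph{SIAM J. Optim.} 20 (2010), 2614--2635.
\bibitem{Rob76} S. M. Robinson. Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. \emph{SIAM J. Numer. Anal.} 13 (1976), 497--513.
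\bibitem{Rob81} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.} 14 (1981), 206--214.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}}

\end{document}
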